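# Sharp step-size limits for Mann-type inertial algorithms for the split variational inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Madu, Iyiola and Wade proposed three Mann-type inertial algorithms for split variational inequalities with inverse strongly monotone operators. Their self-adaptive step size carries a factor $\rho_n\in(0,2)$. We study how large this factor can be. Put $\kappa=\lambda/(4\alpha_2)\le 1/2$, where $\lambda$ is the projection step and $\alpha_2$ is the modulus of the second operator. Suppose that $\rho_n\ge\rho>3(1-\kappa)$ and that the averaging weights are chosen from the iterates by any deterministic rule, bounded away from one in the first two algorithms. We construct a consistent problem on $\ell^2$, depending on the rule, on which the iterates grow exponentially. For the first two algorithms the constant is optimal and is reached with zero inertia. More generally, under a regularity condition on the weights, no Mann scheme of positive speed tolerates a larger factor than plain relaxation at the same speed, whatever its memory. For constant parameters and $\kappa>0$, we find the exact threshold, with divergent examples in the plane above it. In particular, when $\lambda>4\alpha_2/3$, the published range $(0,2)$ is too large for every permitted sequence of weights.

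**Keywords:** split variational inequality; inertial algorithm; Mann iteration; self-adaptive step size; divergence

**Mathematics Subject Classification:** 65K15, 47J25, 65J15, 90C33

## 1. Introduction

The split variational inequality problem (SVIP) couples two variational inequalities through a linear map. Let $H_1,H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. For $f:H_1\to H_1$, write
$$VI(C,f)=\{z\in C:\langle f(z),x-z\rangle\ge0\ \text{ for all }x\in C\},$$
and define $VI(Q,g)$ likewise for $g:H_2\to H_2$. The SVIP asks for a point of
$$\Gamma=\{z\in VI(C,f):Az\in VI(Q,g)\}.$$
The case $f=g=0$ is the split feasibility problem (SFP).

Censor, Gibali and Reich [1] extended Byrne's CQ algorithm [2] from the SFP to the SVIP. With $G=P_C(I-\lambda f)$, $T=P_Q(I-\lambda g)$ and $F=I-T$, they iterate $y\mapsto G(y-\tau A^*F(Ay))$, where $\tau$ depends on $\|A\|$. The step size of López et al. [3] removes this dependence. It leads to the maps
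$$U_\rho y=y-\rho\,\frac{\|F(Ay)\|^2}{\|A^*F(Ay)\|^2}\,A^*F(Ay),\qquad S_\rho=G\circ U_\rho, \tag{1.1}$$
where $U_\rho y=y$ if $F(Ay)=0$.

Cholamjiak, Shehu and Yao [4] added a second sequence to this method for the SFP:
$$y_n=(1-\beta_n)x_n+\beta_n\omega_n,\qquad x_{n+1}=S_{\rho_n}y_n,\qquad \omega_{n+1}=(1-\beta_n)\omega_n+\beta_nx_n. \tag{1.2}$$
This is an inertial method with parameter $\Theta_n=(1-2\beta_n)/\beta_n$, which may be negative or larger than one. Madu, Iyiola and Wade [5] carried (1.2), its inertial form and one variant over to the SVIP. For $\alpha_1$- and $\alpha_2$-inverse strongly monotone $f$ and $g$, they state weak convergence when $\lambda\le2\min\{\alpha_1,\alpha_2\}$ and $0<\liminf\rho_n\le\limsup\rho_n<2$.

Averaging is known to permit longer steps. For plain relaxation, sufficient conditions follow from the composition rules of Bartz, Dao and Phan [6] and Cegielski [7]. Huang, Ryu and Yin [8] proved that the composition constant for averaged maps is tight. Sufficient conditions for inertial iterations are given in [9–11], and Cortild and Peypouquet [11] compare theirs with plane rotations. Linear examples also give sharp parameter ranges for reflected and golden ratio methods [12, 13]. These results do not determine the limit for the nonlinear step (1.1), and they do not exclude a gain from carefully varied weights.

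**Question:** How large can $\rho_n$ be in the algorithms of [5], and can any choice of inertia raise this limit?

Put $\kappa=\lambda/(4\alpha_2)$. Under Assumption A below, we obtain the following answers.

- No deterministic rule for choosing $\beta_n\in[0,\bar\beta]$, $\bar\beta<1$, from the iterates makes (1.2) converge on all problems when $\rho_n\ge\rho>3(1-\kappa)$. The same bound holds for the variant (Theorem 3.5(a)). For (1.2) it is optimal, since $\beta_n\equiv1/2$ converges below it.
- For regular Mann schemes of speed $\vartheta>0$ (Definition 2.2), the corresponding bound is $(1-\kappa)(4-2\vartheta)$. Plain relaxation reaches it (Theorem 3.5(b) and Remark 3.6).
- For constant $\beta\in(0,1)$ and $\kappa>0$, the exact threshold of (1.2) is
$$(1-\kappa)\Big(2+\min\Big\{1+\Theta,\frac1{1+\Theta}\Big\}\Big). \tag{1.3}$$
Theorem 3.7 gives the threshold when $\beta$ and $\Theta$ are independent and $|\beta\Theta|<1$.
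- Theorems 3.2–3.4 of [5] need a further restriction on $\rho_n$. Example 4.1 shows this by a hand calculation.

The bound for Mann schemes is a nonlinear counterpart of the stability barriers of Jeltsch and Nevanlinna [14] for explicit time discretizations. To prove it, we write down an orbit and then fit a problem to it, as Goujaud, Taylor and Dieuleveut [15] do with cycles of the heavy-ball method. The orbit enters one new coordinate per step, a device from complexity theory [16]. Its growth comes from an estimate of its Gram matrix that holds for all weights at once.

Section 2 collects definitions and lemmas. Section 3 proves the convergence and divergence theorems. Section 4 gives explicit numbers, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Important definitions

**Definition 2.1.** A map $g$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ISM) if
$$\langle g(u)-g(v),u-v\rangle\ge\alpha\|g(u)-g(v)\|^2$$
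for all $u,v$ in its domain. By convention, $\alpha=\infty$ means $g=0$.

**Definition 2.2.** A *Mann scheme* [17] has the form
$$y_n=\sum_{k=0}^na_{nk}x_k,\qquad x_{n+1}=S_{\rho_n}y_n,\qquad a_{nk}\ge0,\quad\sum_{k=0}^na_{nk}=1.$$
Assign a *depth* $h$ to its terms by $h(x_0)=0$ and $h(x_{n+1})=h(y_n)+1$, extended linearly to convex combinations of the $x_k$. The *speed* of the scheme is
$$\vartheta=\limsup_{n\to\infty} h(y_n)/n\in[0,1].$$
The scheme is *regular* if there is $B\ge1$ such that $a_{nn}\ge1/B$ and $a_{n+1,k}\le Ba_{nk}$ for all $0\le k\le n$.

If every $S_{\rho_n}$ were the translation by a vector $d$, we would have $y_n=x_0+h(y_n)d$. Thus the speed is the fraction of each step that survives the averaging. Plain relaxation, $y_{n+1}=(1-\vartheta)y_n+\vartheta S_{\rho_n}y_n$ with $0<\vartheta\le1$, is regular and has speed $\vartheta$.

### 2.2. Useful lemmas

**Lemma 2.3** (see [18]). *The following hold in a real Hilbert space.*

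(i) *(Opial) Suppose that $\lim\|s_n-z\|$ exists for each $z$ in a nonempty set $Z$, and that all weak cluster points of $(s_n)$ lie in $Z$. Then $(s_n)$ converges weakly to a point of $Z$.*

(ii) *If $V$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Vu_n\to0$, then $Vu=u$.*

(iii) *An $\alpha$-ISM map $g$ on a subset has an $\alpha$-ISM extension to the whole space. This is the Kirszbraun–Valentine theorem applied to $I-2\alpha g$.*

(iv) *Let $K$ be a closed convex cone. Then $k=P_Kv$ if and only if $k\in K$, $v-k$ lies in the polar cone of $K$, and $\langle k,v-k\rangle=0$. The map $I-P_K$ is $1$-ISM.*

The next inequality is a form of the composition bound of Ogura and Yamada [19].

**Lemma 2.4.** *Let $g$ be $\alpha_2$-ISM, $\lambda>0$, $\kappa=\lambda/(4\alpha_2)$ and $v^*\in VI(Q,g)$. Then*
$$\langle Fv,v-v^*\rangle\ge(1-\kappa)\|Fv\|^2\qquad\text{for all }v\in H_2.$$

*Proof.* Put $w=\lambda(g(v)-g(v^*))$. Since $P_Q$ is firmly nonexpansive and $Tv^*=v^*$, we have $\langle Fv-w,\,v-v^*-Fv\rangle\ge0$. If $\kappa=0$, then $w=0$ and the claim follows. Otherwise,
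$$\langle Fv,v-v^*\rangle\ge\|Fv\|^2+\frac{\|w\|^2}{4\kappa}-\langle w,Fv\rangle\ge(1-\kappa)\|Fv\|^2.\qquad\square$$

## 3. Main results: algorithms, convergence and divergence analysis

### 3.1. The algorithms

**Assumption A.**

(A1) $f$ is $\alpha_1$-ISM, $g$ is $\alpha_2$-ISM, and $0<\lambda\le2\min\{\alpha_1,\alpha_2\}$.

(A2) $\langle f(x),Gx-z\rangle\ge0$ for all $x\in H_1$ and $z\in VI(C,f)$.

(A3) $\Gamma\ne\emptyset$.

These hypotheses come from [1] and are used in [5]. Condition (A2) is automatic when $f=0$. The paper [5] also lists monotonicity and continuity conditions on the linear map $A$. They presuppose $H_1=H_2$, and we omit them.

From now on $\lambda$ and $\alpha_2$ are fixed, with $\kappa=\lambda/(4\alpha_2)\in[0,1/2]$. A problem is *admissible* if it satisfies Assumption A with these values and some $\alpha_1$.

**Algorithm 3.1** (General Mann-type inertial algorithm). Choose $x_0=\omega_0\in H_1$. For $n\ge0$, compute
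$$\omega_{n+1}=(1-\beta_n)\omega_n+\beta_nx_n,\qquad y_n=\omega_{n+1}+q_n(x_n-\omega_n),\qquad x_{n+1}=S_{\rho_n}y_n.$$

If $\beta_n>0$, then $y_n=\omega_{n+1}+\Theta_n(\omega_{n+1}-\omega_n)$ with $\Theta_n=q_n/\beta_n$. Up to shifts of the indices, the methods of [5] are the following two cases.

- **Type I:** $q_n=1-2\beta_n$. This is (1.2), and it covers Algorithms 3.1 and 3.2 of [5].
- **Type II:** $q_n=(1-\beta_n)^2$. This is Algorithm 3.3 of [5].

### 3.2. Convergence analysis

We begin with a composition estimate of the kind found in [6, 7], keeping its remainder term.

**Lemma 3.2.** *Let Assumption A hold and let $0<\rho\le(1-\kappa)r$. Then $U_\rho$ is well defined. For $y\in H_1$, $z\in\Gamma$, $p=y-U_\rho y$ and $d=S_\rho y-y$,*
$$\|S_\rho y-z\|^2\le\|y-z\|^2+\Big(\frac r2-1\Big)\|d\|^2-\frac2r\Big\|p+\frac r2d\Big\|^2. \tag{3.1}$$

*Proof.* By Lemma 2.4, $\langle A^*F(Ay),y-z\rangle\ge(1-\kappa)\|F(Ay)\|^2$. Hence the denominator in (1.1) is nonzero when $F(Ay)\ne0$, and $\langle p,y-z\rangle\ge\|p\|^2/r$.

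The projection inequality and (A2) give $\langle u-Gu,Gu-z\rangle\ge0$ for all $u$. For $u=U_\rho y$, this reads $\langle p+d,y+d-z\rangle\le0$. Therefore
$$2\langle d,y-z\rangle+\|d\|^2\le-\frac2r\|p\|^2-2\langle p,d\rangle-\|d\|^2,$$
which is (3.1). $\square$

For $\vartheta>0$ and $|q|<1$, define
$$r^*(\vartheta,q)=2+2\min\Big\{(1-\vartheta)\frac{1-q}{1+q},\ (1-\vartheta)\frac{1+q}{1-q}\Big\}. \tag{3.2}$$
This function is even in $q$.

**Theorem 3.3.** *Let Assumption A hold. Suppose that $|q_n|\le\bar q<1$, that $\beta_n=\vartheta(1-q_n)$ for a constant $\vartheta>0$, and that*
$$0<\inf\rho_n\le\sup\rho_n<(1-\kappa)\,r^*(\vartheta,\bar q).$$
*Then the three sequences of Algorithm 3.1 converge weakly to the same point of $\Gamma$.*

The theorem covers all constant parameters with $\beta>0$ and $|q|<1$. With $\vartheta=1/2$, it also covers Type I with any weights in a compact subinterval of $(0,1)$.

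*Proof.* Put
$$v_n=x_n-\omega_n,\quad s_n=\omega_n+\vartheta v_n,\quad d_n=x_{n+1}-y_n,\quad p_n=y_n-U_{\rho_n}y_n.$$
The algorithm gives
$$v_{n+1}=q_nv_n+d_n,\qquad s_{n+1}=s_n+\vartheta d_n,\qquad y_n=s_n+(1-\vartheta)q_nv_n.$$
Expanding the squares, we obtain for every $z$ the identity
$$\frac{\|s_{n+1}-z\|^2-\|s_n-z\|^2}{\vartheta}=\|x_{n+1}-z\|^2-\|y_n-z\|^2-(1-\vartheta)\big(\|v_{n+1}\|^2-q_n^2\|v_n\|^2\big). \tag{3.3}$$

Fix $k\ge1$, and define $X,Y,Z\ge0$ by
$$X^2=\sum_{n<k}\|v_{n+1}\|^2,\qquad Y^2=\sum_{n<k}q_n^2\|v_n\|^2,\qquad Z^2=\sum_{n<k}\|d_n\|^2.$$
Since $v_0=0$, we have $Y\le\bar qX$. The triangle inequality gives $X-Y\le Z\le X+Y$. Consequently,
$$\frac{1-\bar q}{1+\bar q}Z^2\le X^2-Y^2\le\frac{1+\bar q}{1-\bar q}Z^2.$$
Let $r=\sup\rho_n/(1-\kappa)$ and $z\in\Gamma$. Summing (3.3) and using (3.1), we get
$$\frac{\|s_k-z\|^2}{\vartheta}+\frac{r^*(\vartheta,\bar q)-r}{2}Z^2+\frac2r\sum_{n<k}\Big\|p_n+\frac r2d_n\Big\|^2\le\frac{\|s_0-z\|^2}{\vartheta}.$$
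Thus $(d_n)$ and $(p_n)$ are square summable. So is $(v_n)$, because $(1-\bar q)X\le Z$. By (3.1) and (3.3), the increments of $\|s_n-z\|^2$ are bounded above by a summable sequence. Hence $\lim\|s_n-z\|$ exists.

Put $u_n=U_{\rho_n}y_n$. The distances from $s_n$ to $x_n,\omega_n,y_n$ and $u_n$ tend to zero. Moreover,
$$u_n-Gu_n=-p_n-d_n\to0,\qquad\|F(Ay_n)\|\le\|A\|\,\|p_n\|/\rho_n\to0.$$
By (A1), $G$ and $T$ are nonexpansive. Lemma 2.3(ii) places every weak cluster point of $(s_n)$ in $\Gamma$, and Lemma 2.3(i) completes the proof. $\square$

### 3.3. Divergence analysis

#### 3.3.1. Lengthening the self-adaptive step

A suitable $g$ can multiply the step of a conic feasibility problem by any factor below $1/(1-\kappa)$. This lets us construct the examples without reference to $\kappa$.

**Lemma 3.4.** *Let $\kappa>0$ and $0<\chi<1/(1-\kappa)$. Let $K$ be a closed convex cone in a Hilbert space $H_0$, let $L:H_1\to H_0$ and $D:H_0\to H_1$ be bounded and linear, and put $N=(I-P_K)\circ L$. Assume that*
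$$\langle D(Ny-Ny'),y-y'\rangle=\langle Ny-Ny',L(y-y')\rangle\qquad\text{for all }y,y'\in H_1. \tag{3.4}$$
*Let $\mathcal Y\subseteq H_1$ be a set on which $Ny\ne0$ and on which, for each $b>0$, the ratio $\|(bD-L^*)Ny\|/\|Ny\|$ is constant.*

*Then, with $H_2=H_1\times H_0$, there are $A$, $Q\ni0$ and an $\alpha_2$-ISM map $g$ with $g(0)=0$ such that*
$$U_\rho y=y-\chi\rho\,\frac{\|Ny\|^2}{\|DNy\|^2}\,DNy\qquad(y\in\mathcal Y,\ \rho>0). \tag{3.5}$$

*Proof.* For $b\in[1/\chi,2/\chi]$, put $E_b=bD-L^*$. Choose $\varepsilon>0$ so that, for all these $b$,
$$\varepsilon^2\|E_b\|^2\le\min\{1,\ 4\kappa(1/\chi-1+\kappa)\}.$$
Define
$$Ay=(y,\varepsilon Ly),\qquad Q=H_1\times K,\qquad\lambda g(Ay)=(\varepsilon^2E_bNy,\ 2\kappa\varepsilon Ny).$$
Let $\Delta$ denote differences between two points $y,y'$. By (3.4) and Lemma 2.3(iv),
$$\langle\lambda\Delta g,A\Delta y\rangle=\varepsilon^2(b-1+2\kappa)\langle\Delta N,L\Delta y\rangle\ge\varepsilon^2\Big(\kappa+\frac{\varepsilon^2\|E_b\|^2}{4\kappa}\Big)\|\Delta N\|^2\ge\frac{\|\lambda\Delta g\|^2}{4\kappa}.$$
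So $g$ is $\alpha_2$-ISM on the range of $A$. Extend it to $H_2$ by Lemma 2.3(iii).

Since $2\kappa\le1$, we have $P_K(Ly-2\kappa Ny)=P_KLy$. Hence
$$F(Ay)=(\varepsilon^2E_bNy,\ \varepsilon Ny),\qquad A^*F(Ay)=\varepsilon^2b\,DNy.$$
On $\mathcal Y$, the vector $DNy$ is nonzero because $\langle DNy,y\rangle\ge\|Ny\|^2$. Thus (3.5) holds with $\chi$ replaced by
$$\frac1b\Big(1+\varepsilon^2\frac{\|E_bNy\|^2}{\|Ny\|^2}\Big).$$
This number is independent of $y\in\mathcal Y$ and continuous in $b$. It is at least $\chi$ at $b=1/\chi$ and at most $\chi$ at $b=2/\chi$. It therefore equals $\chi$ for some $b$. $\square$

For $D=L^*$, condition (3.4) is automatic, and it suffices that $Ny\neq0$ and $\|L^*Ny\|/\|Ny\|$ be constant on $\mathcal Y$. In that case (3.5) is also available for $\kappa=0$, with $\chi=1$, $A=L$, $Q=K$ and $g=0$.

Accordingly, whenever $\rho>0$ and $\rho>(1-\kappa)r_0$ for a number $r_0$, we can fix $\chi$ so that
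$$r:=\chi\rho>r_0. \tag{3.6}$$

#### 3.3.2. Divergence for arbitrary weights

**Theorem 3.5.** *Let $0\le\kappa\le1/2$. In each of the following cases there are an admissible problem with $H_1=\ell^2$ and $f=0$, and a starting point, for which the stated growth occurs.*

(a) *The method is of Type I with $0\le\beta_n\le\bar\beta<1$, or of Type II with $0\le\beta_n\le1$, and*
$$\rho_n\ge\rho>3(1-\kappa).$$
*Within these bounds, $\beta_n$ and $\rho_n$ may be any deterministic functions of $n$ and $x_0,\dots,x_n$. Then $\liminf\|x_n\|^{1/n}>1$.*

(b) *The method is a regular Mann scheme of speed $\vartheta>0$, and*
$$\rho_n\ge\rho>(1-\kappa)(4-2\vartheta).$$
*Then $\limsup\|y_n\|^{1/n}>1$.*

*For $\kappa=0$ the problem is an SFP.*

*Proof.* In case (a), put $\vartheta=1/2$. There we have
$$y_n=c_nx_n+(1-c_n)\omega_n,\qquad c_n=\beta_n+q_n\in[1-\beta_n,1],$$
so the method is a Mann scheme with $a_{nn}=c_n$ for $n\ge1$. Also $c_n\ge\underline c>0$, where $\underline c=1-\bar\beta$ for Type I and $\underline c=3/4$ for Type II.

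In both cases, use (3.6) to fix $r=\chi\rho>4-2\vartheta\ge2$. For $\phi\in(0,\pi/4)$, put
$$\ell=1+(r-2)\sin^2\phi>1,\qquad\Lambda=\log\ell,\qquad M=-\log\cos2\phi.$$
As $\phi\to0$, the ratio $\Lambda/M$ tends to $(r-2)/2>1-\vartheta$. Fix $\phi$ with
$$\Lambda>(1-\vartheta)M. \tag{3.7}$$

*Step 1: the orbit.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Start at $x_0=e_0$ and form $y_n$ as the method prescribes. In place of $S_{\rho_n}y_n$, set
$$x_{n+1}=\ell_n\big(\cos2\phi\;y_n+\sin2\phi\,\|y_n\|e_{n+1}\big),\qquad\ell_n=1+(\chi\rho_n-2)\sin^2\phi\ge\ell. \tag{3.8}$$
The vectors $x_n$ and $y_n$ are nonzero, have nonnegative coordinates, and lie in the span of $e_0,\dots,e_n$. In particular, $\|x_{n+1}\|=\ell_n\|y_n\|$. Write $\hat y_n=y_n/\|y_n\|$.

*Step 2: a lower bound for the Gram matrix.* Using the same weights, define an auxiliary orbit by
$$\tilde x_0=0,\qquad\tilde y_n=\sum_ka_{nk}\tilde x_k,\qquad\tilde x_{n+1}=\tilde y_n+e_{n+1}.$$
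For a convex combination $u$ of $x_0,\dots,x_n$, let $\tilde u$ be the same combination of $\tilde x_0,\dots,\tilde x_n$. Then $\tilde u$ lies in the span of $e_1,\dots,e_n$, and its coordinates sum to the depth $h(u)$. We claim that any two such combinations satisfy
$$\langle u,u'\rangle\ge\exp\Psi(u,u'),\qquad\Psi(u,u')=(\Lambda-M)\big(h(u)+h(u')\big)+2M\langle\tilde u,\tilde u'\rangle. \tag{3.9}$$

The function $\Psi$ is affine in each argument, and the exponential is convex. So, for each $n$, it suffices to verify (3.9) for pairs taken from $x_0,\dots,x_n$. For $n=0$ it is an equality. Suppose that it holds for $n$. For $j\le n$,
$$\langle x_{n+1},x_j\rangle\ge e^{\Lambda-M}\langle y_n,x_j\rangle,\qquad\Psi(x_{n+1},x_j)=\Psi(y_n,x_j)+\Lambda-M.$$
On the diagonal,
$$\|x_{n+1}\|^2\ge e^{2\Lambda}\|y_n\|^2,\qquad\Psi(x_{n+1},x_{n+1})=\Psi(y_n,y_n)+2\Lambda.$$
This proves (3.9) by induction. The Cauchy–Schwarz inequality gives $\|\tilde u\|^2\ge h(u)^2/n$ for $n\ge1$, and so
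$$\log\|u\|\ge h(u)\Big(\Lambda-M+M\,\frac{h(u)}n\Big). \tag{3.10}$$

*Step 3: growth and separation.* In case (b), apply (3.10) to $y_n$ along a subsequence on which $h(y_n)/n\to\vartheta$. By (3.7), $\limsup\|y_n\|^{1/n}>1$. Regularity gives $0\le y_n\le x_n+By_{n-1}$ in each coordinate. Hence $\|y_n\|\le(1+B)\|x_n\|$ for $n\ge1$.

In case (a), put $B=\max\{1,1/((\ell-1)\underline c)\}$. We claim that $\|\omega_n\|\le B\|x_n\|$. This holds for $n=0$. If it holds for $n$, then $1-\beta_n\le c_n$ and $\|y_n\|\ge c_n\|x_n\|$ give
$$\|\omega_{n+1}\|\le(1+c_nB)\|x_n\|\le\ell Bc_n\|x_n\|\le\ell B\|y_n\|\le B\|x_{n+1}\|.$$
The claim follows, and with it $\|y_n\|\le B\|x_n\|$.

Next put $h_n^\pm=h(x_n)\pm h(\omega_n)$. Then $h_0^\pm=0$ and
$$h_{n+1}^-=q_nh_n^-+1,\qquad h_{n+1}^+=h_n^++1+(2\beta_n+q_n-1)h_n^-.$$
The last term is zero for Type I and equals $\beta_n^2h_n^-\ge0$ for Type II. So $(x_n+\omega_n)/2$ has depth at least $n/2$. By (3.7) and (3.10),
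$$B\|x_n\|\ge\Big\|\frac{x_n+\omega_n}2\Big\|\ge\exp\Big(\frac n2\Big(\Lambda-\frac M2\Big)\Big),$$
which is the growth asserted in (a).

In both cases, $a_{jj}\|x_j\|/\|y_j\|$ is bounded away from zero. Thus there is $\sigma\in(0,1]$ such that, for all $i<j$,
$$\|\hat y_j-\hat y_i\|\ge\langle\hat y_j,e_j\rangle=\sin2\phi\;\frac{a_{jj}\|x_j\|}{\|y_j\|}\ge\sigma. \tag{3.11}$$
It remains to find a problem that produces this orbit.

*Step 4: the data in $H_2$.* Let $H_0=\ell^2\times\mathbb R$, $Ly=(y,0)$ and $a=\sigma^2\sin^2\phi/4$. Define
$$\nu_j=\Big(a(\hat y_j-\cot\phi\;e_{j+1}),\ \sqrt{a(1-\sigma^2/4)}\Big),\qquad K=\{v:\langle\nu_j,v\rangle\le0\text{ for all }j\}.$$
The first component of $\nu_j$ has squared norm $a\sigma^2/4$. Hence $\|\nu_j\|^2=a=\langle\nu_j,L\hat y_j\rangle$. For $i\ne j$, nonnegativity of the coordinates and (3.11) give
$$\langle\nu_i,L\hat y_j\rangle\le a\langle\hat y_i,\hat y_j\rangle\le a(1-\sigma^2/2)\le\langle\nu_i,\nu_j\rangle.$$
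So $L\hat y_j-\nu_j$ belongs to $K$ and is orthogonal to $\nu_j$. Lemma 2.3(iv) yields $Ny_j=\|y_j\|\nu_j$, and therefore $\|L^*Ny_j\|/\|Ny_j\|=\sigma/2$ for every $j$.

Apply Lemma 3.4 with $D=L^*$ and $\mathcal Y=\{y_j:j\ge0\}$, or the comment after it if $\kappa=0$. We obtain $A,Q,g$ with
$$U_{\rho_n}y_n=y_n-\chi\rho_n\|y_n\|\sin\phi\,\big(\sin\phi\;\hat y_n-\cos\phi\;e_{n+1}\big). \tag{3.12}$$

*Step 5: the data in $H_1$.* Take $f=0$ and
$$b_n=-\sin2\phi\;\hat y_n+\cos2\phi\;e_{n+1},\qquad C=\{x:\langle b_n,x\rangle\le0\text{ for all }n\}.$$
Every $x_j$ belongs to $C$. Indeed, fix $n$. We have $\langle b_n,x_j\rangle\le0$ for $j\le n$, and $\langle b_n,x_{n+1}\rangle=0$. For $j\ge n+1$, induction gives
$$\langle b_n,x_{j+1}\rangle=\ell_j\cos2\phi\,\langle b_n,y_j\rangle\le0.$$

Subtracting (3.8) from (3.12), we find
$$U_{\rho_n}y_n-x_{n+1}=(\chi\rho_n-2)\sin\phi\cos\phi\,\|y_n\|\,b_n.$$
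This vector lies in the polar cone of $C$ and is orthogonal to $x_{n+1}$. Hence $x_{n+1}=P_CU_{\rho_n}y_n=S_{\rho_n}y_n$.

The problem is admissible, since $f=0$ and $0\in\Gamma$. By induction, the method started at $e_0$ selects the same parameters as in Step 1 and follows (3.8). $\square$

**Remark 3.6.**

(a) By Theorem 3.3 with $q_n=0$, plain relaxation converges for every constant $0<\rho<(1-\kappa)(4-2\vartheta)$. So the bound in Theorem 3.5(b) is optimal at every speed. Type I with $\beta_n\equiv1/2$ is plain relaxation with $\vartheta=1/2$, so the bound in (a) is optimal for Type I.

(b) The product $\vartheta\rho$ measures the effective step after averaging. Since $\vartheta(4-2\vartheta)\le2$, a regular Mann scheme with constant $\rho$ that converges on all admissible problems has $\vartheta\rho\le2(1-\kappa)$. This is the limit of the method with no averaging.

(c) Regularity is used only to make $\sigma$ in (3.11) independent of $j$. If we assume only $a_{nn}>0$, every finite part of the orbit is still produced by an admissible problem, and (3.10) holds along it.

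#### 3.3.3. The exact threshold for constant parameters

**Theorem 3.7.** *Let $0<\kappa\le1/2$. Run Algorithm 3.1 with constants $\beta\in(0,1]$, $q=\beta\Theta\in(-1,1)$ and $\rho>0$. Put*
$$\rho^*=2(1-\kappa)\min\Big\{\frac{2-\beta}{1+q},\ \frac{2-\beta-(2+\beta)q}{(1-q)^2}\Big\}. \tag{3.13}$$

(a) *If $\rho<\rho^*$, the iterates converge weakly to a solution of every admissible problem.*

(b) *If $\rho>\rho^*$, there are an admissible problem with $H_1=\mathbb R^2$ and $\dim H_2\le5$, and a starting point $x_0=\omega_0$, for which $\|x_n\|$ grows exponentially.*

*If $0\le q\le1-\beta$, the example has $f=0$, and both assertions also hold for $\kappa=0$.*

*Proof.* Put $\vartheta=\beta/(1-q)$. The two entries in (3.13) correspond to those in (3.2), so $\rho^*=(1-\kappa)r^*(\vartheta,q)$. Part (a) follows from Theorem 3.3.

The first entry is the minimum when $0\le q\le1-\beta$, and the second is the minimum otherwise. We prove (b) in these two cases.

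*Case I: $0\le q\le1-\beta$.* The orbit will alternate between the two edges of a narrow cone. Put
$$c=\beta+q,\qquad t=\frac{\beta+2q}{2-\beta},\qquad o^*=\frac\beta{2-\beta},\qquad\gamma=\frac{1-t}2.$$
Then $0<o^*\le t\le c\le1$ and $t=c-(1-c)o^*$. Also $\rho^*=4(1-\kappa)/(1+t)$. By (3.6), fix $r=\chi\rho>4/(1+t)$.

For small $\psi>0$, take $f=0$, $H_0=\mathbb R^3$, $Ly=(y,0)$ and
$$C=\{(u_1,u_2):|u_2|\le\psi u_1\},\qquad\nu_\pm=(\gamma\psi,\pm1,1/t),\qquad K=\{v:\langle\nu_+,v\rangle\le0,\ \langle\nu_-,v\rangle\le0\}.$$
Let $\mathcal Y$ consist of the points $y=(m,\pm\psi w)$ with $m>0$ and $w\ge t^2m/2$. For such points,
$$Ny=\frac{\psi(\gamma m+w)}{\|\nu_\pm\|^2}\,\nu_\pm.$$
To check this, subtract the displayed vector from $Ly$. The result is orthogonal to $\nu_\pm$. Its inner product with $\nu_\mp$ is $2\psi\big((\gamma m+w)/\|\nu_\pm\|^2-w\big)$, which is nonpositive because $\|\nu_\pm\|^2\ge1+t^{-2}\ge1+\gamma m/w$. So Lemma 2.3(iv) applies.

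The ratio $\|L^*Ny\|/\|Ny\|$ is constant on $\mathcal Y$. Formula (3.5) with $D=L^*$ therefore gives an admissible problem with $0\in\Gamma$ and
$$U_\rho y=\big(m-\gamma\psi^2J,\ \mp\psi(J-w)\big),\qquad J=\frac{r(\gamma m+w)}{1+\gamma^2\psi^2}.$$
Define the linear form
$$\Xi_\psi(m,w)=m+\frac{\psi^2}{1+\psi^2}\big((1-\gamma)J-m-w\big). \tag{3.14}$$
Projection onto the edge of $C$ shows that $S_\rho y=\Xi_\psi(m,w)\,(1,\mp\psi)$, provided that
$$m>0,\qquad w>t^2m/2,\qquad J>m+w,\qquad\Xi_\psi(m,w)>0. \tag{3.15}$$

Start at $x_0=\omega_0=(1,\psi t)$, so that $(m_0,w_0)=(1,t)$. As long as (3.15) holds, the iterates with $n\ge1$ have the form
$$x_n=\xi_n\big(1,(-1)^n\psi\big),\qquad\omega_n=\big(\eta_n,(-1)^{n-1}\psi o_n\big),\qquad y_n=\big(m_n,(-1)^n\psi w_n\big).$$
Here $(\xi_1,\eta_1,o_1)=(\Xi_\psi(1,t),1,t)$ and
$$\begin{aligned}m_n&=c\xi_n+(1-c)\eta_n,& w_n&=c\xi_n-(1-c)o_n,&\xi_{n+1}&=\Xi_\psi(m_n,w_n),\\ \eta_{n+1}&=\beta\xi_n+(1-\beta)\eta_n,& o_{n+1}&=\beta\xi_n-(1-\beta)o_n.\end{aligned} \tag{3.16}$$
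This is a linear recursion in $(\xi_n,\eta_n,o_n)$. Let $R_\psi$ be its matrix.

Consider first the recursion at $\psi=0$. Then $\xi_n=\eta_n=m_n=1$ and $o_n-o^*=(\beta-1)^{n-1}(t-o^*)$. Hence $o_n\le t$ and $w_n\ge c-(1-c)t\ge t^2$ for $n\ge1$. Also $w_0\ge t^2$. Since $r>1$,
$$r(\gamma+w_n)-1-w_n\ge r(\gamma+t^2)-1-t^2>\frac{4(\gamma+t^2)}{1+t}-1-t^2=\frac{(1-t)^3}{1+t}\ge0.$$
Thus, at $\psi=0$, the four inequalities (3.15) hold with margins independent of $n$.

The eigenvalues of $R_0$ are $1$, $q$ and $\beta-1$. For small $\psi$, the matrix $R_\psi$ has a simple real eigenvalue $\mu_\psi\to1$ whose spectral projection is continuous in $\psi$. Its other eigenvalues stay in a fixed disc of radius less than one. It follows that
$$\sup_{n\ge0}\|\mu_\psi^{-n}R_\psi^n-R_0^n\|\to0\qquad(\psi\to0).$$
The inequalities (3.15) are positively homogeneous. So, for small $\psi$, they hold for all $n$. The algorithm then follows (3.16), and $\xi_n\ge\mu_\psi^{n-1}/2$.

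It remains to show that $\mu_\psi>1$. Normalize its eigenvector as $(1,\eta,o)$. As $\psi\to0$, this vector tends to $(1,1,o^*)$, and the associated pair $(m,w)$ tends to $(1,t)$. The bracket in (3.14) then tends to $r(1+t)^2/4-(1+t)>0$. Hence $\mu_\psi=\Xi_\psi(m,w)>m$ for small $\psi>0$. If $\mu_\psi\le1$, then $\eta=\beta/(\mu_\psi-1+\beta)\ge1$, and so $m\ge1$. This is a contradiction.

*Case II: $q<0$ or $q>1-\beta$.* The orbit will be a slow outward spiral. By (3.6), fix $r=\chi\rho$ with
$$\frac r2-1>(1-\vartheta)\frac{1+q}{1-q}. \tag{3.17}$$
Identify $H_1=H_0=\mathbb R^2$ with $\mathbb C$. For small $\phi>0$, apply Lemma 3.4 with $L=I$, $K=\{0\}$, $\mathcal Y=\mathbb C\setminus\{0\}$, and $D$ equal to multiplication by $1-i\cot\phi$. It gives
$$U_\rho y=(1+ir\sin\phi\;e^{i\phi})\,y.$$
Take $C=\mathbb C$ and $f=(I-G)/\lambda$, where
$$Gy=\cos\big((2-r)\phi\big)\,e^{i(2-r)\phi}\,y.$$
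Since $\langle y-Gy,Gy\rangle=0$, the linear map $f$ is $\lambda$-ISM. Either $f=0$ or $VI(C,f)=\{0\}$, and (A2) holds in both cases. As $0\in\Gamma$, the problem is admissible.

The map $S_\rho$ is multiplication by a number $\zeta$ with
$$\zeta=1+2i\phi+O(\phi^2),\qquad|\zeta|^2=1+2(r-2)\phi^2+O(\phi^4).$$
The algorithm acts linearly on $(x_n,\omega_n)\in\mathbb C^2$. At $\zeta=1$ its eigenvalues are $1$ and $q$, and $(1,1)$ is an eigenvector for $1$. For small $\phi$, there is thus an eigenvalue $\mu\to1$ with an eigenvector tending to $(1,1)$.

Identity (3.3) is algebraic and does not require $x_0=\omega_0$. Apply it with $n=0$ and $z=0$ to the orbit of this eigenvector. On that orbit, $d_0=(\zeta-1)y_0=(\mu-q)v_0\ne0$. Dividing by $|d_0|^2$ gives
$$\frac{(|\mu|^2-1)|s_0|^2}{\vartheta|d_0|^2}=\frac{|\zeta|^2-1}{|\zeta-1|^2}-(1-\vartheta)\frac{|\mu|^2-q^2}{|\mu-q|^2}\ \longrightarrow\ \frac r2-1-(1-\vartheta)\frac{1+q}{1-q}.$$
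By (3.17), $|\mu|>1$ for small $\phi$. By continuity, the starting vector $(x_0,\omega_0)=(1,1)$ has a nonzero component along this eigenvector, while the other eigenvalue has modulus less than one. Hence $|x_n|$ grows exponentially. $\square$

**Corollary 3.8.** *Let $0<\kappa\le1/2$.*

(a) *For Type I with constant $\beta\in(0,1)$, the threshold is (1.3). Its maximum $3(1-\kappa)$ occurs only at $\Theta=0$.*

(b) *For Type II with constant $\beta\in(0,1]$, the threshold is*
$$2(1-\kappa)\,\frac{2-\beta}{1+(1-\beta)^2}.$$
*Its maximum is $(1+\sqrt2)(1-\kappa)$, at $\beta=2-\sqrt2$.*

(c) *Let $\beta\in(0,1]$ and $|\beta\Theta|<1$. Some constant $\rho>0$ gives convergence on all admissible problems if and only if*
$$\Theta<\frac{2-\beta}{\beta(2+\beta)}.$$

*Proof.* For (a) and (b), substitute $q=1-2\beta$ and $q=(1-\beta)^2$ in (3.13) and maximize over $\beta$. The inequality in (c) is equivalent to $\rho^*>0$. $\square$

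At $\beta=1$, part (c) gives the constant $1/3$ familiar from Alvarez and Attouch [9].

## 4. Numerical examples

All values in this section are exact.

**Example 4.1.** Let $H_1=H_2=Q=\mathbb R^2$, $f=0$, $C=\{(u_1,u_2):|u_2|\le u_1\}$ and
$$A=\begin{pmatrix}1&-3\\1&3\end{pmatrix},\qquad g(v_1,v_2)=(\max\{v_1,0\},\max\{v_2,0\}).$$
Then $g$ is $1$-ISM and $\Gamma=\{0\}$. The matrix $A$ is monotone, so the additional conditions listed in [5] hold too. Take $\lambda=2$, $\rho_n=5/3$ and $x_0=\omega_0=(3,1)$.

At $y=(3,1)$ we find
$$F(Ay)=(0,12),\qquad A^*F(Ay)=(12,36),\qquad U_\rho y=(1,-5),\qquad S_\rho y=(3,-3).$$
The map $S_\rho$ commutes with reflection in the first axis. So Type I with $\beta_n=1/2$ cycles:
$$y_n=\big(3,(-1)^n\big),\qquad x_n=\big(3,3(-1)^n\big)\qquad(n\ge1).$$
Also $U_\rho(3,-3)=(-1,9)$ and $S_\rho(3,-3)=(4,4)$. By homogeneity, Type II with $\beta_n=1$ gives
$$x_n=(4/3)^{n-1}\big(3,3(-1)^n\big)\qquad(n\ge1).$$

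**Example 4.2.** Table 1 lists some thresholds from Corollary 3.8.

**Table 1.** Thresholds for constant weights.

| $\beta$ | $1/10$ | $1/3$ | $1/2$ | $2/3$ | $9/10$ |
|---|---|---|---|---|---|
| $\Theta$ for Type I | $8$ | $1$ | $0$ | $-1/2$ | $-8/9$ |
| $\rho^*/(1-\kappa)$ for Type I | $19/9$ | $5/2$ | $3$ | $5/2$ | $19/9$ |
| $\rho^*/(1-\kappa)$ for Type II | $380/181$ | $30/13$ | $12/5$ | $12/5$ | $220/101$ |

**Remark 4.3.** Example 4.1 contradicts Theorems 3.2–3.4 of [5] as stated. Their proofs treat $I-T$ as firmly nonexpansive. This is correct for $g=0$, but in general the factor $1-\kappa$ of Lemma 2.4 is needed.

If $\lambda>4\alpha_2/3$, then $3(1-\kappa)<2$. Theorem 3.5 then shows that, under Assumption A, no sequence of weights permitted in [5] restores the full range $(0,2)$. The numerical comparisons in [5] use very small values of $\lambda$ and do not conflict with these results.

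## 5. Conclusions

Under Assumption A, the step factor in the algorithms of [5] cannot be kept above $3(1-\kappa)$ by a fixed margin, for any of the weight rules in Theorem 3.5(a). Type I reaches this limit with zero inertia. In particular, for the SFP the range $(0,2)$ can be enlarged to $(0,3)$ by taking $\beta_n\equiv1/2$, and the endpoint cannot be raised. For $\kappa>0$, constant inertia of either sign strictly lowers the threshold of Type I. Longer memory does not help either, since plain relaxation is optimal among regular Mann schemes of the same positive speed.

We have not decided what happens exactly at the thresholds, nor the best limit for Type II with varying weights. For the SFP, the exact threshold for constant parameters remains open outside $0\le q\le1-\beta$. Finally, the problem in Theorem 3.5 is infinite-dimensional and depends on the weight rule. We do not know whether one problem can defeat all rules at the same threshold.

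## References

1. Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, *Numer. Algor.*, **59** (2012), 301–323.
2. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, **18** (2002), 441–453.
3. G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
4. W. Cholamjiak, Y. Shehu, J.-C. Yao, Prediction of breast cancer through fast optimization techniques applied to machine learning, *Optimization*, **74** (2025), 3629–3657.
5. L. Madu, O. Iyiola, B. Wade, Fast and efficient optimization algorithms for split variational inequality problem with applications in data classification problems, *J. Ind. Manag. Optim.*, **22** (2026), 3605–3667.
6. S. Bartz, M. N. Dao, H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, *J. Glob. Optim.*, **82** (2022), 351–373.
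7. A. Cegielski, Strict pseudocontractions and demicontractions, their properties, and applications, *Numer. Algor.*, **95** (2024), 1611–1642.
8. X. Huang, E. K. Ryu, W. Yin, Tight coefficients of averaged operators via scaled relative graph, *J. Math. Anal. Appl.*, **490** (2020), 124211.
9. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
10. J. J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.
11. D. Cortild, J. Peypouquet, Krasnoselskii-Mann iterations: inertia, perturbations and approximation, arXiv:2401.16870.
12. Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373.
13. S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.
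14. R. Jeltsch, O. Nevanlinna, Stability of explicit time discretizations for solving initial value problems, *Numer. Math.*, **37** (1981), 61–91.
15. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
16. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. W. R. Mann, Mean value methods in iteration, *Proc. Am. Math. Soc.*, **4** (1953), 506–510.
18. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
19. N. Ogura, I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, *Numer. Funct. Anal. Optim.*, **23** (2002), 113–137.
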